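# Priors for Random Count Matrices Whose Columns Interact Only Through the Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the priors for random count matrices whose probability mass function factorizes over the columns, up to an arbitrary function of the number of columns and the row sums. The counts are conditionally independent and compound Poisson. The infinitely many feature parameters may have any joint distribution. We show that exactly three families occur: mixed Poisson processes, conjugate processes with at most one extra size-biased atom, and Gibbs-type processes under Poisson sampling. For each family we give the probability mass function, a construction of all the columns at once, and a construction one row at a time. The gamma-Poisson, gamma-negative binomial and beta-negative binomial priors, with row-specific parameters, belong to the first family. The second contains a closed-form negative binomial prior whose prediction of new features depends on the total count.

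## 1 Introduction

### 1.1 Column structure in count matrices

A document-term or site-species matrix gains columns as it gains rows, so its prior must describe matrices of every size. Zhou, Padilla and Scott (2016) derived three such priors, from the gamma-Poisson process (NBP), the gamma-negative binomial process (GNBP) and the beta-negative binomial process (BNBP). Their main result is that each has a Poisson number of i.i.d. columns. This gives an explicit probability mass function (PMF) and a rule for adding a row.

Under these priors, with parameters fixed, the observed counts say nothing about how many new words the next document will bring. One would like to keep the product form while letting the vocabulary size and the document lengths couple the columns. We determine how far this is possible. We drop complete randomness, allow general compound Poisson counts, and find all the priors that retain the product form.

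### 1.2 Connections with existing work

Heaukulani and Roy (2016) independently marginalized the BNBP. James (2017) treated every completely random measure with general sampling distributions, and Broderick, Wilson and Jordan (2018) developed the conjugate cases. The stable transform-scaled priors of Beraha and Favaro (2023) let the prediction of new features depend on the number of columns. Zhou, Favaro and Walker (2017) studied the partitions obtained by Poisson sampling. These works start from a class of priors and compute its marginal distributions.

The closest converse results concern partitions and binary matrices. Gnedin and Pitman (2006) classified product-form partitions. Battiston et al. (2018) classified binary matrices with probabilities $V_{J,K}\prod_k W_{m_k}U_{J-m_k}$, where $m_k$ are the column sums. Beraha, Camerlenghi and Ghilotti (2025) showed that, under Bernoulli sampling, the prediction of new features depends only on $(J,K)$ exactly for mixed Poisson and mixed binomial processes.

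In these three results the coupling factor sees only the dimensions of the matrix. Ours may depend on every row sum, and the column weights are arbitrary and may change with $J$. The mixed Poisson and Gibbs-type families then appear in one classification, together with a third family that belongs to neither. Bernoulli counts are not compound Poisson, so our theorem does not contain the binary results.

Section 2 describes the three families and states the classification. The Supplementary Material proves that there are no others.

### 1.3 Notation and preliminaries

**Stochastic processes.** Let $\mathcal E$ be the set of nonnegative sequences $\lambda=(\lambda(1),\lambda(2),\ldots)$ with $\lambda(1)>0$. Put
$$|\lambda|=\sum_x\lambda(x),\qquad \mu(\lambda)=\sum_x x\lambda(x),\qquad (s\cdot\lambda)(x)=s^x\lambda(x)\quad(s>0).$$
Each $\lambda$ is uniquely $s\cdot\eta$ with $\eta(1)=1$, and we call $\eta$ its *shape*.

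Let $\Lambda=\{\lambda_k\}_{k\ge1}$ be any point process on $\mathcal E$ that almost surely has infinitely many atoms and satisfies $S=\sum_k|\lambda_k|<\infty$. Given $\Lambda$, the counts are built from independent Poisson variables as
$$n_{jk}=\sum_x x\,\mathrm{Pois}\big(b_{jx}\lambda_k(x)\big),\qquad\text{where}\quad \sum_x b_{jx}\lambda_k(x)=r_j|\lambda_k|. \tag{1}$$
Here $b_{jx}$ and $r_j$ are positive constants. The choice $b_{jx}=r_j$ always meets the constraint in (1) and lets each feature have its own compound Poisson law. The three models of Zhou, Padilla and Scott are included as follows.

| Sampling model | $\lambda_k(x)$ | $b_{jx}$ |
|---|---|---|
| NBP: $\mathrm{Pois}(g_k)$ | $g_k1\{x=1\}$ | $1$ |
| GNBP: $\mathrm{NB}(g_k,p_j)$ | $g_k2^{-x}/x$ | $(2p_j)^x$, with $r_j=-\log_2(1-p_j)$ |
| BNBP: $\mathrm{NB}(r_j,p_k)$ | $p_k^x/x$ | $r_j$ |

We write $t_J=r_1+\cdots+r_J$ and assume $\sum_J1/t_J=\infty$. This holds whenever $t_J=O(J)$.

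**Random count matrices.** The matrix $\mathbf N_J$ lists the $K$ nonzero columns $\boldsymbol n_{:k}$ of the first $J$ rows in uniformly random order. It has column sums $n_{\cdot k}$, row sums $\boldsymbol m=(m_1,\ldots,m_J)$ and total count $n$. We say that the prior *factorizes* if, for every $J$, there are nonnegative functions $V_J$ and $W_J$ with
$$f(\mathbf N_J)=V_J(K,\boldsymbol m)\prod_{k=1}^KW_J(\boldsymbol n_{:k}). \tag{2}$$

**Some important distributions.** We write $\nu(F)=\int F\,d\nu$, and $\mathrm{PP}(\nu)$ for the law of a Poisson process with intensity $\nu$. The symbol $\sum^{\ne}$ denotes a sum over distinct $k_1,\ldots,k_K$.

Let $R(\eta)$ be the radius of convergence of $s\mapsto|s\cdot\eta|$. A *conjugate intensity* is an infinite measure with $\nu(\mu)<\infty$ and
$$\nu(d\lambda)=s^{-1-\sigma}e^{-c|s\cdot\eta|}\,1\{s<R(\eta)\}\,ds\,H(d\eta),\qquad\lambda=s\cdot\eta. \tag{3}$$
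Here $\sigma<1$, $c\ge0$, and $H$ is a $\sigma$-finite measure on shapes for which $R(\eta)>0$ and $|s\cdot\eta|\to\infty$ as $s\uparrow R(\eta)$.

Random probabilities $(\pi_k)$ are of *Gibbs type* with index $\sigma$ if, for all positive integers $n_i$ with sum $n$,
$$\mathbb E\sum\nolimits^{\ne}\prod_{i=1}^K\pi_{k_i}^{n_i}=U_{n,K}\prod_{i=1}^K(1-\sigma)_{n_i-1}.$$
Here $(y)_m$ is the rising factorial.

## 2 Nonparametric Priors That Factorize Over Columns

For a column $\boldsymbol n$ and a function $F$ on $\mathcal E^K$, define
$$P_{\boldsymbol n}(\lambda)=\prod_{j=1}^J[z^{n_j}]\exp\Big\{\sum_xb_{jx}\lambda(x)z^x\Big\},\qquad \Gamma_t^K(F)=\mathbb E\Big[e^{-tS}\sum\nolimits^{\ne}F(\lambda_{k_1},\ldots,\lambda_{k_K})\Big].$$
Summing the conditional likelihood over the atoms that could have produced the columns gives
$$f(\mathbf N_J)=\frac1{K!}\,\Gamma^K_{t_J}\Big(\prod_kP_{\boldsymbol n_{:k}}(\lambda_k)\Big)>0. \tag{4}$$
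Throughout this section $t=t_J$, and $\Lambda$ satisfies the assumptions of Section 1.3.

### 2.1 The mixed Poisson process

In **family A**, $\Lambda\mid\gamma\sim\mathrm{PP}(\gamma\nu)$ for a fixed measure $\nu$ and a random $\gamma>0$. Put
$$W_J(\boldsymbol n)=\nu\big(P_{\boldsymbol n}e^{-t|\lambda|}\big),\qquad\Psi(t)=\nu\big(1-e^{-t|\lambda|}\big).$$
The Palm (Mecke) formula applied to (4) gives
$$f(\mathbf N_J)=\frac{\mathbb E[\gamma^Ke^{-\gamma\Psi(t)}]}{K!}\prod_kW_J(\boldsymbol n_{:k}). \tag{5}$$
For constant $\gamma$ this is the known formula for completely random measures, which includes the NBP, GNBP and BNBP.

### 2.2 The size-biased conjugate process

In **family B**, $\nu$ is a conjugate intensity and $(\gamma,\epsilon)$ has any law on $(0,\infty)\times\{0,1\}$. We draw a Poisson process with intensity $\gamma\nu$. If $\epsilon=1$, we add one independent atom with law $\mu\,d\nu/\nu(\mu)$. By the Palm formula, adding this atom is the same as reweighting the Poisson law by $T=\sum_k\mu(\lambda_k)$.

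We have $\mu(s\cdot\eta)=s\,\partial_s|s\cdot\eta|$, and $P_{\boldsymbol n_{:k}}(s\cdot\eta)=s^{n_{\cdot k}}P_{\boldsymbol n_{:k}}(\eta)$. Integration by parts in $s$, as in Diaconis and Ylvisaker (1979), therefore gives
$$\nu\big(\mu P_{\boldsymbol n_{:k}}e^{-t|\lambda|}\big)=\frac{n_{\cdot k}-\sigma}{c+t}\,W_J(\boldsymbol n_{:k}).$$
Let $M(t)=\nu(\mu e^{-t|\lambda|})$. The extra atom is either unseen or one of the $K$ columns, so
$$f(\mathbf N_J)=\frac1{K!}\,\mathbb E\left[\gamma^Ke^{-\gamma\Psi(t)}\left\{1-\epsilon+\frac{\epsilon}{M(0)}\Big(M(t)+\frac{n-\sigma K}{\gamma(c+t)}\Big)\right\}\right]\prod_kW_J(\boldsymbol n_{:k}). \tag{6}$$
If $\mathbb P(\epsilon=1)>0$, the leading factor is affine and nonconstant in $n$. The columns are then dependent given $K=2$, so the prior is not in family A.

For example, take the BNBP with mass $\gamma_0$ and concentration $c_0>1$, and add one $\mathrm{Beta}(1,c_0-1)$ atom. Then (6) becomes
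$$f(\mathbf N_J)=\frac{(c_0-1)(\gamma_0+n)}{\gamma_0(c_0+t_J-1)}\,f_{\mathrm{BNBP}}(\mathbf N_J).$$
The number of new columns in row $J+1$ is the Poisson variable of the BNBP plus an independent Bernoulli variable with mean
$$\frac{\gamma_0}{\gamma_0+n}\cdot\frac{r_{J+1}}{c_0+t_{J+1}-1}.$$

### 2.3 The Gibbs-type process

In **family C** the sampling is Poisson, meaning that $\lambda_k(x)=0$ for $x\ge2$. The total mass $S$ has any law. Given $S$, the probabilities $\lambda_k(1)/S$ are of Gibbs type with a fixed index $\sigma\in[0,1)$ and weights $U_{n,K}(S)$. By (4),
$$f(\mathbf N_J)=\frac{\mathbb E[e^{-tS}S^nU_{n,K}(S)]}{K!}\prod_k\Big\{(1-\sigma)_{n_{\cdot k}-1}\prod_j\frac{r_j^{n_{jk}}}{n_{jk}!}\Big\}. \tag{7}$$

### 2.4 The classification

**Theorem.** *Under the assumptions of Section 1.3, the prior factorizes if and only if $\Lambda$ belongs to family A, B or C.*

Equations (5)–(7) prove sufficiency. Necessity is proved in the Supplementary Material. It requires no moment, density or independence assumption on $\Lambda$.

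### 2.5 Column-wise and row-wise constructions

Let $f_\nu$ denote (5) with $\gamma=1$. For family C take $\nu(ds)=s^{-1-\sigma}e^{-s}ds$. By the theorem and (5)–(7), every factorizing prior has the form
$$f(\mathbf N_J)=L_J(K,n)\,f_\nu(\mathbf N_J).$$
Thus the row sums can couple the columns only through their total. To generate all the columns at once, draw $(K,n)$ and then draw $K$ i.i.d. columns with PMF $W_J/\Psi(t_J)$, conditioned to have total $n$. In family A it suffices to draw $K$, with no conditioning.

Now suppose a new row has entries $x_k$ and sum $m$, and brings $K^+$ new columns. With $\Delta=\Psi(t_{J+1})-\Psi(t_J)$, the prediction rule is
$$\frac{f(\mathbf N_{J+1})}{f(\mathbf N_J)}=\frac{L_{J+1}(K+K^+,n+m)}{L_J(K,n)}\,\frac{\mathrm{Pois}(K^+;\Delta)}{\binom{K+K^+}{K}}\prod_{\text{old }k}\frac{W_{J+1}(\boldsymbol n_{:k},x_k)}{W_J(\boldsymbol n_{:k})}\prod_{\text{new }k}\frac{W_{J+1}(\boldsymbol 0,x_k)}{\Delta}.$$
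The NBP, GNBP and BNBP are cases in which $L\equiv1$.

### 2.6 Comparison

For the three original sampling models the theorem gives the following complete lists.

| Sampling model | All factorizing priors |
|---|---|
| $\mathrm{Pois}(g_k)$ | Families A and C |
| $\mathrm{NB}(g_k,p_j)$ | Family A |
| $\mathrm{NB}(r_j,p_k)$ | Family A, and family B with $\nu(dp)=p^{-1-\sigma}(1-p)^c\,dp$, $0\le\sigma<1$, $c>0$ |

The first row follows from Appendices D and E, which yield only A or C under Poisson sampling. In the second model, each shape corresponds to at most one permitted value of $s$, which rules out (3). In the third, the only shape is $\eta(x)=1/x$.

## 3 Conclusions

We have found all the compound Poisson count matrix priors, under the assumptions of Section 1.3, whose columns interact only through the margins. The three original sampling models behave differently. Poisson sampling permits an arbitrary law for the total mass, BNBP sampling permits an affine function of the total count, and GNBP sampling permits no interaction through the row sums.

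Models with finitely many atoms have further solutions. For instance, three atoms sharing one random $p$ factorize under $\mathrm{NB}(r_j,p)$ sampling. We do not classify those models, nor sampling distributions that are not compound Poisson.

## References

Battiston, M., Favaro, S., Roy, D. M. and Teh, Y. W. (2018). A characterization of product-form exchangeable feature probability functions. *Ann. Appl. Probab.* 28.

Beraha, M., Camerlenghi, F. and Ghilotti, L. (2025). Extended feature allocation models. arXiv:2502.10257.

Beraha, M. and Favaro, S. (2023). Transform-scaled process priors for trait allocations in Bayesian nonparametrics. arXiv:2303.17844.

Broderick, T., Wilson, A. C. and Jordan, M. I. (2018). Posteriors, conjugacy, and exponential families for completely random measures. *Bernoulli* 24.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* 7.

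Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* 138.

Heaukulani, C. and Roy, D. M. (2016). The combinatorial structure of beta negative binomial processes. *Bernoulli* 22.

James, L. F. (2017). Bayesian Poisson calculus for latent feature modeling via generalized Indian buffet process priors. *Ann. Statist.* 45.

Kallenberg, O. (2017). *Random Measures, Theory and Applications.* Springer.

Shanbhag, D. N. (1977). An extension of the Rao–Rubin characterization of the Poisson distribution. *J. Appl. Probab.* 14.

Zhou, M., Favaro, S. and Walker, S. G. (2017). Frequency of frequencies distributions and size-dependent exchangeable random partitions. *J. Amer. Statist. Assoc.* 112.

Zhou, M., Padilla, O. H. M. and Scott, J. G. (2016). Priors for random count matrices derived from a family of negative binomial processes. *J. Amer. Statist. Assoc.* 111. arXiv:1404.3331.

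---

# Supplementary Material

Assume (2). Appendix B extends the factorization to all $t>0$ and represents the column weights by a measure. Appendix C differentiates in $t$, Appendix D solves the resulting equations, and Appendix E recovers the law of $\Lambda$.

## A Notation and Standard Facts

An *exponent* is a finitely supported map $a:\{1,2,\ldots\}\to[0,\infty)$. Write
$$\lambda^a=\prod_x\lambda(x)^{a(x)}\quad(0^0=1),\qquad\|a\|=\sum_xx\,a(x).$$
Let $\delta_x$ be the unit exponent at $x$. A real number $u$ used as an exponent means $u\delta_1$. We call $a$ *admissible* if $a(1)>1$. A function on $\mathcal E^K$ has *degree* $n$ if $F(s\cdot\lambda_1,\ldots,s\cdot\lambda_K)=s^nF(\lambda_1,\ldots,\lambda_K)$ for all $s>0$. Define
$$A_t(a_1,\ldots,a_K)=\Gamma^K_t\Big(\prod_i\lambda_i^{a_i}\Big).$$
If $\sum_xa_i(x)\ge1$ for each $i$, the sum over atoms is at most a power of $S$. So $A_t$ is bounded and analytic on every half-plane $\operatorname{Re}t>\varepsilon>0$. By dominated convergence it is jointly smooth in $t>0$ and the variables $a_i(1)>1$.

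We use three known facts.

**(F1)** (Blaschke's condition.) A bounded analytic function on $\operatorname{Re}t>\varepsilon$ is zero if it vanishes on a strictly increasing sequence $t_J>\varepsilon$ with $\sum1/t_J=\infty$.

**(F2)** A finite signed measure on $[0,\infty)^{\mathbb N}$ is zero if, for each $d$, the function $y^z$ is integrable with integral zero for all sufficiently small $z\in[0,\infty)^d$. Indeed, uniqueness of Laplace transforms shows that the measure vanishes on the sets $\{y_I\in D\}$, with $I$ finite and $D\subset(0,\infty)^I$. These sets form a generating $\pi$-system.

**(F3)** (Shanbhag, 1977.) Suppose $v_m>0$, $q_x\ge0$, $q_1>0$ and $v_m=\sum_{x\ge1}q_xv_{m+x}$ for all $m\ge0$. Then $v_m=v_0s^m$, where $s$ is the positive solution of $\sum q_xs^x=1$.

## B The Column Weights: Details

**Lemma 1.** *For every $t>0$ there are functions $v>0$ and $w\ge0$, smooth in $t$, such that*
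$$A_t(a_1,\ldots,a_K)=v\Big(K,\sum_i\|a_i\|\Big)\prod_iw(a_i) \tag{B.1}$$
*for $K\ge2$ and admissible $a_i$. Moreover, $\omega(u)=\log w(u)$ is smooth in $(t,u)$, and $\omega(2)=\omega'(2)=0$.*

*Proof.* **Integer exponents.** Let $t=t_J$, and let $\boldsymbol e_j$ be the $j$th unit column. A factor $\prod_j\theta_j^{n_j}$ can be moved between $W_J$ and $V_J$, so we may assume $W_J(\boldsymbol e_j)=b_{j1}$. Append $\boldsymbol e_j$ to a matrix with $K-1\ge1$ columns and row sums $\boldsymbol m$. Since $P_{\boldsymbol e_j}=b_{j1}\lambda(1)$, equations (2) and (4) show that $V_J(K,\boldsymbol m+\boldsymbol e_j)$ does not depend on $j$. Hence for $K\ge2$ the factor $V_J$ depends only on $(K,n)$.

For $\boldsymbol n=(x_1,\ldots,x_l,0,\ldots,0)$ with all $x_i\geq1$, the polynomial $P_{\boldsymbol n}$ is a positive multiple of $\prod_i\lambda(x_i)$ plus monomials of the same degree with more factors. By triangularity, every monomial of degree at most $J$ is a linear combination of the $P_{\boldsymbol n}$ of that degree. Multilinearity now gives a factorization (B.1) for nonzero integer exponents with $\|a_i\|\le J$.

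It follows that, for any nonempty list $\mathbf a$ of exponents,
$$A_t(a,\mathbf a)\,A_t(\|a\|,1)=A_t(\|a\|,\mathbf a)\,A_t(a,1), \tag{B.2}$$
$$A_t(u,u',\mathbf a)\,A_t(1,u+u'-1)=A_t(1,u+u'-1,\mathbf a)\,A_t(u,u'). \tag{B.3}$$
These hold for integer exponents with first coordinate at least one, at $t=t_J$ for all large $J$. By (F1) they hold for all $t>0$.

**Real exponents.** Restrict the supports to a fixed finite set. Subtract $\delta_1$ from each freely chosen exponent in (B.2) or (B.3), and collect the remaining coordinates in a vector $z\ge0$. Using two independent copies of $\Lambda$, write each side as
$$\int e^{-ts}y^z\,m(ds,dy).$$
Here $s$ is the sum of the two total masses, the coordinates of $y$ are monomials in the selected atoms, and $m$ does not depend on $(t,z)$. On $\{s\le s_0\}$ the measure $m$ is finite and has bounded support.

By uniqueness of Laplace transforms in $s$, the measures for the two sides have the same integer moments on $\{s\le s_0\}$. They are therefore equal, and (B.2) and (B.3) hold for all real $z\ge0$.

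**Factorization.** By (B.3), for $u_i>1$,
$$(\partial_1-\partial_2)\log A_t(u_1,\ldots,u_K)=\zeta(u_1,u_2),$$
with one function $\zeta$ for all $K\ge2$. Symmetry at $K=3$ gives $\zeta(u,u')=\zeta(u,2)-\zeta(u',2)$. Set $\omega(u)=\int_2^u\zeta(y,2)\,dy$. Every $\partial_i-\partial_j$ annihilates $\log A_t(u_1,\ldots,u_K)-\sum\omega(u_i)$, so this difference depends only on $K$ and $\sum u_i$. Finally, put
$$w(a)=e^{\omega(\|a\|)}A_t(a,1)/A_t(\|a\|,1)$$
and apply (B.2) to each argument. ∎

**Lemma 2.** *For each $t>0$ there is an infinite $\sigma$-finite measure $\xi$ on $\mathcal E$ with $w(a)=\xi(\lambda^a)$ for admissible $a$. If $K\ge2$ and $F\ge0$ is measurable of degree $n>K$, then*
$$\Gamma_t^K(F)=v(K,n)\,\xi^{\otimes K}(F). \tag{B.4}$$

*Proof.* Let $l\ge3$. For $(\lambda_0,\ldots,\lambda_l)$ put $G=\prod_{i=1}^l\lambda_i(1)^{1/l}$. Let $\xi_l$ be the image of $G^{2l}\,\Gamma^{l+1}_t/v(l+1,2l)$ under the map to $G^{-1}\cdot\lambda_0$. For admissible $a$ and $l>\|a\|$, Lemma 1 gives
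$$\xi_l(\lambda^a)=w(a)\exp\{l\,\omega(2-\|a\|/l)\}\longrightarrow w(a).$$

Under the finite measures $\lambda(1)^2\xi_l$, the integrals of $1$, $\lambda(1)^{-1/2}$ and each $\lambda(x)$ therefore converge. So these measures are tight in the product topology. Call a subsequential limit $\lambda(1)^2\xi$. The function $\lambda^{a-2\delta_1}$ is uniformly integrable along the tail of the sequence, because $2\delta_1+(1+\varepsilon)(a-2\delta_1)$ is admissible for small $\varepsilon$. Thus $\xi(\lambda^a)=w(a)$.

Put $F_0=\prod_i\lambda_i(1)^{n/K}$. Then $F/F_0$ is a function of the variables $y_{ix}=\lambda_i(x)/\lambda_K(1)^x$. For small $z\geq0$, the monomial $F_0y^z$ has admissible exponents and degree $n$, so it satisfies (B.4). By (F2), the variables $y_{ix}$ have the same distribution under $F_0\Gamma_t^K$ as under $v(K,n)F_0\xi^{\otimes K}$. This proves (B.4).

Take $K=2$ and $F=\lambda_2(1)^3$. The left side of (B.4) is infinite because $\Lambda$ has infinitely many atoms. Hence $\xi(\mathcal E)=\infty$. ∎

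Let $\mathcal X=\{x:\xi(\lambda(x)>0)>0\}$. By (B.4), $x\in\mathcal X$ exactly when some atom has $\lambda_k(x)>0$ with positive probability. So $\mathcal X$ does not depend on $t$.

## C Differentiating the Factorization

A *pair* means integers $(K,n)$ with $n>K\ge3$. A dot denotes $\partial_t$. Define
$$\rho_x(K,n)=\frac{v(K,n+x)}{v(K,n)},\qquad h_{K,n}(\lambda)=\sum_x\rho_x(K,n)\lambda(x).$$
Suppose $a$ is zero or admissible, with $\|a\|<n-K+1$, and put $u=(n-\|a\|)/(K-1)>1$. Applying (B.4) term by term gives
$$\sum_xA_t(a+\delta_x,u,\ldots,u)=v(K,n)\,w(u)^{K-1}\,\xi(\lambda^ah_{K,n}). \tag{C.1}$$
The left side is at most $\mathbb E[e^{-tS}S^p]$ for some $p$. As a convergent sum of Laplace transforms of positive measures, it can be differentiated termwise in $t$, with absolute convergence. The case $a=0$ shows that $\xi(h_{K,n})<\infty$.

**Lemma 3.** *For each pair there are numbers $\alpha_{K,n}$ and $\beta_{K,n}$, smooth in $t$, such that*
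$$\dot w(a)+\xi(\lambda^ah_{K,n})=(\alpha_{K,n}+\beta_{K,n}\|a\|)\,w(a) \tag{C.2}$$
*for all admissible $a$ with $\|a\|<n-K+1$, and*
$$-\dot v(K,n)=(K\alpha_{K,n}+n\beta_{K,n})\,v(K,n)+\sum_x\xi(\lambda(x))\,v(K+1,n+x). \tag{C.3}$$

*Proof.* Splitting $S$ between the selected atoms and the others gives
$$-\dot A_t(a_1,\ldots,a_K)=\sum_{i,x}A_t(\ldots,a_i+\delta_x,\ldots)+\sum_xA_t(a_1,\ldots,a_K,\delta_x). \tag{C.4}$$
If $w(a)=0$, then it vanishes for every $t$ and (C.2) is trivial. Otherwise let $D(a)$ be the left side of (C.2) divided by $w(a)$. For $\sum\|a_i\|=n$, equations (B.4) and (C.4) give
$$\sum_iD(a_i)=-\frac{\dot v(K,n)+\sum_x\xi(\lambda(x))\,v(K+1,n+x)}{v(K,n)}.$$

The right side depends only on $(K,n)$. As in Gnedin and Pitman (2006), this forces $D$ to be affine. Replacing $a_1$ by $\|a_1\|$ shows that $D(a)=D(\|a\|)$. Since $K\ge3$, we also have $D'(u)=D'(u')$ whenever $u,u'>1$ and $u+u'<n-K+2$. Taking $u'$ near one shows that $D'$ is constant on $(1,n-K+1)$. Both identities follow, and (C.1) gives smoothness. ∎

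Note that (C.2) applies to every pair when $\|a\|<2$.

## D Solving the Equations

### D.1 Case I: constant slope

Suppose that, for some $t$ and some integer $L\ge1$, the slope $\beta_{K,n}$ is the same for all pairs with $n-K\ge L$. Subtract (C.2) for two such pairs and apply (F2), with weight $\lambda(1)^{3/2}$. It shows that $h_{K,n}-h_{K',n'}$ is constant $\xi$-almost everywhere. This function is integrable and $\xi$ is infinite, so the constant is zero.

Choose $\lambda$ at which all these $h_{K,n}$ have the same finite value $h>0$. Then
$$\sum_x\lambda(x)\,v(K,n+x)=h\,v(K,n)\qquad(n\ge K+L).$$
By (F3), $v(K,n)=B_Ks_0^n$ on these pairs, with $s_0>0$ independent of $K$. Appendix E completes this case.

### D.2 Case II: varying slope

Suppose instead that, for every $t$ and $L$, the slope takes at least two values on the pairs with $n-K\ge L$. Then
$$\rho_1(K,n)\text{ is not constant on any set }\{n-K\ge L\}. \tag{D.1}$$
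Otherwise all the $\rho_x$ would be constant there, and by (C.2) so would the slope.

Fix two pairs whose slopes $\beta$ and $\tilde\beta$ differ throughout an open interval $I$ of times. Marking the second pair by tildes, define the smooth functions
$$d_x=\frac{\rho_x-\tilde\rho_x}{\beta-\tilde\beta},\qquad c_x=\rho_x-\beta d_x,\qquad\sigma=-\frac{\alpha-\tilde\alpha}{\beta-\tilde\beta},\qquad\alpha_0=\alpha+\sigma\beta.$$
For admissible $a$ with $\|a\|<2$, the two instances of (C.2) give
$$\sum_xd_x\,w(a+\delta_x)=(\|a\|-\sigma)\,w(a), \tag{D.2}$$
$$\dot w(a)=\alpha_0w(a)-\sum_xc_x\,w(a+\delta_x). \tag{D.3}$$

**The form of $\xi$.** Fix $t\in I$. Write $\lambda=e^u\cdot\eta$ and $g=\sum d_x\lambda(x)$. By (C.1), $\sum|d_x|\lambda(x)$ is integrable against $\xi$, and against $e^{zu}\xi$ for $1<z<2$. Disintegrate $\xi=H(d\eta)\,\xi_\eta(du)$, using the finite measure $e^{3u/2}\xi$.

Hold $z=\|a\|\in(1,2)$ fixed and vary the coordinates $a(x)$, $x\ge2$. Then (D.2) and (F2) give
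$$\int e^{zu}(g+\sigma-z)\,\xi_\eta(du)=0$$
for almost every $\eta$. This holds simultaneously for rational $z$, and hence on the strip $1<\operatorname{Re}z<2$. By Fourier uniqueness, $\xi_\eta'=-(\sigma+g)\xi_\eta$ as distributions on $\mathbb R$.

The right side is a locally finite signed measure, so $\xi_\eta$ has a density. The same equation then makes this density locally absolutely continuous. Let $R^*(\eta)$ be the radius of convergence of $\sum d_x\eta(x)s^x$. The series converges absolutely $\xi_\eta$-almost everywhere, so $R^*(\eta)>0$ and the density vanishes for $e^u>R^*(\eta)$. Solving the equation and absorbing a constant into $H$, we obtain
$$\xi(d\lambda)=s^{-1-\sigma}\exp\Big\{-\sum_x\frac{d_x\eta(x)s^x}{x}\Big\}1\{s<R^*(\eta)\}\,ds\,H(d\eta). \tag{D.4}$$
If $R^*(\eta)$ is finite, the density tends to zero there.

**Comparing coefficients.** Formula (D.4) yields the following principle.

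**(P)** *If $\sum_xk_xw(a+\delta_x)=k_0w(a)$, with absolute convergence, for all admissible $a$ with $\|a\|<2$, then $k_0=0$ and $k_x=0$ for $x\in\mathcal X$.*

Indeed, (F2) gives $\sum k_x\lambda(x)=k_0$ almost everywhere. For almost every $\eta$, this is an identity between power series in $s$ at almost every point of an interval.

Take any pair, substitute (D.2) and (D.3) into (C.2), and apply (P). The result is
$$\rho_x(K,n)=c_x+\beta_{K,n}d_x\quad(x\in\mathcal X),\qquad\alpha_{K,n}=\alpha_0-\sigma\beta_{K,n}. \tag{D.5}$$
Given any admissible $a$, choose two pairs with $n-K\ge\|a\|$ and different slopes. Their instances of (C.2), combined with (D.5), show that (D.2) and (D.3) hold for this $a$ too, with absolutely convergent series.

### D.3 Case II with Poisson sampling

Suppose $\mathcal X=\{1\}$ and fix $t\in I$. By (D.4), $\xi(ds)\propto s^{-1-\sigma}e^{-d_1s}ds$. This measure has infinite mass and finite moments of all orders at least one. Hence $d_1>0$ and $0\le\sigma<1$.

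By (B.4), for positive integers $n_i$ the ratio
$$A_t(n_1,\ldots,n_K)\Big/\prod_i(1-\sigma)_{n_i-1}$$
depends only on $(K,n)$. The cases $K=1$ and $n=K$ are trivial.

Hold $\sigma$ at this value. Since $\sum(n_i-\sigma)=n-K\sigma$, induction with (C.4) gives the same property for every derivative of $A_t$ at this $t$. By analyticity it holds for all $t>0$. By uniqueness of Laplace transforms it holds conditionally on $S$. Thus $\Lambda$ belongs to family C.

### D.4 Case II with overdispersed sampling

Suppose $\mathcal X$ contains some $x\ge2$, and fix it. By (D.1) and (D.5), $d_1\ne0$ on $I$. Let $v_K=v(K,\cdot)$ on the integers $n>K$. Let $Y$ be the shift $n\mapsto n+1$, and put $Z=(Y-c_1)/d_1$. By (D.5), $Zv_K(n)=\beta_{K,n}v_K(n)$, so (C.3) becomes
$$-\dot v_K=K\alpha_0v_K+(n-\sigma K)Zv_K+\sum_y\xi(\lambda(y))\,Y^yv_{K+1}.$$

Call a polynomial $p$, with coefficients smooth in $t$, an *annihilator* if $p(Y)v_K=0$ for all $K\ge3$ and $t\in I$. Differentiate this identity and use $p(Y)(nf)=n\,p(Y)f+Yp'(Y)f$. We find that
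$$p\text{ is an annihilator}\quad\Longrightarrow\quad\dot p-YZp'\text{ is an annihilator}. \tag{D.6}$$

**A quadratic annihilator.** By (D.5), $p=Y^x-c_x-d_xZ$ is an annihilator. By (D.6), so is
$$q=YZp'-xZp-\dot p=(x-1)d_xZ^2+(xc_x-c_1d_x/d_1)Z-\dot p,$$
where $\dot p$ has degree at most one. If $d_x$ vanished throughout $I$, then $c_x=\rho_x>0$ and $q=xc_xZ+\dot c_x$ would have degree one. This contradicts (D.1). After shrinking $I$, we may assume that $d_x\ne0$, so that $q$ has degree two.

**The roots cannot stay distinct.** Suppose $q$ has distinct roots $s_1,s_2$ throughout $I$. They are then smooth in $t$. By (D.1), both are nonzero. Each $v_K$ is thus a linear combination of $s_1^n$ and $s_2^n$, and by (D.1) each root occurs for some $K$. Since $v_K>0$, the roots are real and can be labeled so that $s_1\ge|s_2|$. For each $t$, positivity also gives a $K$ with $\inf_nv_K(n)/s_1^n>0$.

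Every annihilator vanishes at both roots. Put $z_i=(s_i-c_1)/d_1$. Using (D.5), and applying (D.6) to $(Y-s_1)(Y-s_2)$, we get
$$s_i^y=c_y+d_yz_i\quad(y\in\mathcal X),\qquad\dot s_i=-s_iz_i. \tag{D.7}$$
In particular $|c_y|+|d_y|=O(s_1^y)$ on $\mathcal X$. For admissible $a$, choose $u>1$ so that $\|a\|+(K-1)u$ is an integer. Then (B.1) gives
$$\sum_{y,y'}s_1^{y+y'}w(a+\delta_y+\delta_{y'})\le\text{const}\cdot\Gamma_t^K\Big(|\lambda_1|^2\lambda_1^a\prod_{i\ge2}\lambda_i(1)^u\Big)<\infty.$$

For $\|a\|<2$, differentiate (D.2) termwise, as permitted by (C.1). Substitute (D.3) for each $\dot w$. The last bound lets us interchange the two sums and apply (D.2) at $a+\delta_y$. After cancellation,
$$\sum_y(\dot d_y-yc_y)\,w(a+\delta_y)=-\dot\sigma\,w(a),$$
with absolute convergence. By (P), $\dot d_y=yc_y$ for $y\in\mathcal X$.

With (D.7), this gives $\partial_t(d_ys_i^{-y})=y$. So $d_y=y(t+k_{iy})s_i^y$ for constants $k_{iy}$, and
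$$\frac{t+k_{1x}}{(t+k_{11})^x}=\frac{d_x}{x\,d_1^x}=\frac{t+k_{2x}}{(t+k_{21})^x}\qquad(t\in I).$$
Because $x\ge2$, the outer rational functions each have exactly one pole, at $-k_{11}$ and $-k_{21}$ respectively. Hence $k_{11}=k_{21}$. Since $s_i=d_1/(t+k_{i1})$, we get $s_1=s_2$, a contradiction.

**The double root.** At some $t\in I$, therefore, $q$ has a double root $s_0$. It is positive because $v_K>0$. At this time
$$v(K,n)=(B_K'+C_K'n)\,s_0^n$$
for all pairs. The definition of $d_y$ then gives $d_y=\tau ys_0^y$ for all $y$, with $\tau\ne0$.

## E Recovering the Stochastic Process

It remains to treat Case I and the double root of Appendix D.4. Fix the time $t$ found there. Replace $\xi$ by its image under $\lambda\mapsto s_0\cdot\lambda$, and correspondingly replace $w(a)$ by $s_0^{\|a\|}w(a)$ and $v(K,n)$ by $s_0^{-n}v(K,n)$.

In the double root case we now have $\xi(\mu)<\infty$, and (D.2) reads
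$$\tau\,\xi(\lambda^a\mu)=(\|a\|-\sigma)\,w(a). \tag{E.1}$$
Taking $\|a\|$ large shows that $\tau>0$. By (D.4), $\xi$ has the form (3) with $c=\tau$. Also $|s\cdot\eta|\to\infty$ as $s\uparrow R(\eta)$. This follows from the vanishing of the density if $R(\eta)<\infty$, and from $|s\cdot\eta|\ge s$ otherwise. Set $L=1$ in this case.

In Case I we have $h_{K,n}=|\lambda|$ for $n-K\ge L$, so $\xi(|\lambda|)<\infty$. To treat the cases together, read $\mu$ as $|\lambda|$ in Case I for the rest of the proof, and take $C_K=0$ below.

### E.1 Factorial moment measures

We claim that there are constants $B_K,C_K$ with
$$\Gamma_t^K=\Big\{B_K+C_K\sum_{i=1}^K\mu(\lambda_i)\Big\}\xi^{\otimes K}\qquad(K\ge3). \tag{E.2}$$
By (B.1), together with (E.1) in the double root case, the two sides agree on all integer monomials with $a_i(1)\ge L+1$.

After weighting by $\prod\lambda_i(1)^{L+1}$, each coordinate has an exponential moment under the total variation of either side. On the left this comes from the factor $e^{-tS}$. On the right, $v(3,n)$ is bounded away from zero, so $w(a)\le\text{const}\cdot A_t(a,2,2)$ for these exponents. The terms with $\mu$ are controlled by (E.1). Moments therefore determine the measures, which proves (E.2).

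### E.2 The mixing variable

We adapt the classical identification of a mixed Poisson process through its asymptotic density (see Kallenberg, 2017). The measures $\Gamma_t^K$ are the factorial moment measures of $\Lambda$ under the finite measure $Q=e^{-tS}\mathbb P$. Put
$$D_l=\{|\lambda|>1/l\},\qquad\kappa_l=\xi(D_l),\qquad N_l=\#\{k:\lambda_k\in D_l\}\le lS.$$
The numbers $\kappa_l$ are finite and increase to infinity. We consider only $l$ with $\kappa_l>0$. Writing $N^{\underline j}$ for the falling factorial, (E.2) gives
$$Q[N_l^{\underline j}]/\kappa_l^j=B_j+jC_j\,\xi(\mu1_{D_l})/\kappa_l\qquad(j\ge3). \tag{E.3}$$

The last ratio is positive and tends to zero. Hence each moment of $N_l/\kappa_l$ is bounded in $l$. Also $Q[N_l^{\underline j}]\le j!\,(l/t)^j$. Solving (E.3) at two values of $l$ with different ratios gives $|B_j|\le j!\,C^j$ for some $C$.

For fixed $l_0$, formula (E.2) with $K=5$ shows that
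$$Q\big[N_{l_0}^{\underline3}N_lN_{l'}\big]\big/(\kappa_l\kappa_{l'})$$
has a limit as $l,l'\to\infty$. The terms with repeated atoms involve $K=3$ or $4$ and tend to zero. So $N_l/\kappa_l$ is Cauchy in $L^2(N_{l_0}^{\underline3}Q)$. Since $N_{l_0}\to\infty$ almost surely, it converges in $Q$-measure to some $\gamma\ge0$. The moment bounds give convergence in every $L^p(Q)$, $p<\infty$.

Let $F$ be bounded and supported on some $D_{l_0}^K$, and put $\Lambda^{(K)}F=\sum^{\ne}F$. Apply (E.2) to $F\otimes1_{D_l}^{\otimes j}$, divide by $\kappa_l^j$, and let $l\to\infty$. For $K+j\ge3$ we obtain
$$Q\big[\gamma^j\Lambda^{(K)}F\big]=\int F\,\Big\{B_{K+j}+C_{K+j}\sum_{i=1}^K\mu(\lambda_i)\Big\}\,d\xi^{\otimes K}. \tag{E.4}$$
The case $K=0$ gives $B_j=Q[\gamma^j]$ for $j\ge3$. So $\gamma$ has an exponential moment, and polynomials are dense among its square-integrable functions. For one fixed $l$, put
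$$\theta=\big(Q[N_l\mid\gamma]-\gamma\kappa_l\big)\big/\xi(\mu1_{D_l}).$$
This variable has moments of all orders. The case $K=1$ gives $C_{j+1}=Q[\gamma^j\theta]$ for $j\ge2$.

By (E.4), for $K\ge1$ the difference between the two sides of
$$Q\big[\Lambda^{(K)}F\mid\gamma\big]=\int F\,\Big\{\gamma^K+\gamma^{K-1}\theta\sum_{i=1}^K\mu(\lambda_i)\Big\}\,d\xi^{\otimes K} \tag{E.5}$$
is orthogonal to $\gamma^j$ for all $j\ge\max(0,3-K)$. Hence (E.5) holds almost surely for $K\ge3$, and on $\{\gamma>0\}$ for $K=1,2$. Since $\Lambda$ has infinitely many atoms, the case $K=3$ shows that $Q(\gamma=0)=0$. In Case I the same density argument gives $\theta=0$.

### E.3 The law of $\Lambda$

Let $T=\sum_k\mu(\lambda_k)$. By the Palm formula, (E.5) gives the factorial moment measures of the possibly signed law
$$\{1+\theta\,(T/\gamma-\xi(\mu))\}\,\mathrm{PP}(\gamma\xi).$$
On each $D_l$ their masses grow at most geometrically in $K$, so they determine the generating functional. Thus
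$$Q(\,\cdot\mid\gamma)=(\theta_0+\theta_1T)\,\mathrm{PP}(\gamma\xi),\qquad\theta_0=1-\theta\,\xi(\mu),\quad\theta_1=\theta/\gamma.$$
Under the Poisson law, $T$ takes arbitrarily small and arbitrarily large values with positive probability. Therefore $\theta_0,\theta_1\ge0$.

Multiply by $e^{tS}$ to return to $\mathbb P$. The result has finite mass and $T\ge S$, so $e^{tS}$ is integrable under $\mathrm{PP}(\gamma\xi)$. Hence $e^{tS}\,\mathrm{PP}(\gamma\xi)$ is a multiple of $\mathrm{PP}(\gamma\nu)$, where $\nu=e^{t|\lambda|}\xi$, and
$$\mathbb P(\,\cdot\mid\gamma)\propto(\theta_0+\theta_1T)\,\mathrm{PP}(\gamma\nu).$$

If $\theta_1=0$ almost surely, as in Case I, then $\Lambda$ belongs to family A.

Otherwise we are in the double root case, $\nu(\mu)<\infty$, and $\nu$ has the form (3) with $c=\tau-t$. Finiteness of
$$\nu(\mu)=\int H(d\eta)\int_0^{R(\eta)}s^{-\sigma}e^{-c|s\cdot\eta|}\,\partial_s|s\cdot\eta|\,ds$$
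forces $\sigma<1$ at the lower endpoint and $c\ge0$ at the upper endpoint. So $\nu$ is a conjugate intensity. Reweighting by $T$ adds one independent atom with law $\mu\,d\nu/\nu(\mu)$, and hence $\Lambda$ belongs to family B. This completes the proof of the theorem. ∎
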